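# NONLOCAL RATES OF CONVERGENCE FOR REGRESSION WITH TIME SERIES ERRORS

Claude

*Autonomous unpublished manuscript*

Let $Y_t=\theta(\mathbf X_t)+\varepsilon_t$, where the $\mathbf X_t$ are iid in $\mathbb R^d$ and the errors form an independent, stationary, geometrically $\alpha$-mixing Gaussian sequence. On a bounded open set $U$, let $\theta$ be Lipschitz and the design density be bounded away from zero and infinity. We ask whether the optimal rate for estimating $\theta$ inside $U$ depends on what happens outside $U$. If the design can leave $U$ and no smoothness is assumed there, the classical pointwise, $L_q$ and $L_\infty$ rates are optimal for every such error sequence. Suppose instead that $\theta$ is Hölder of order $s\in(0,1]$ on $\mathbb R^d$, that the design density decays like $\|\mathbf x\|^{-d-\nu}$ and that the error spectral density has zeros, the largest order being $2\kappa$. If $d\ge2$ or $\kappa=1$, the optimal rates are then the classical ones with $n$ replaced by $n^{1+(2\kappa-1)/(1+d\gamma)}$, where $\gamma=\kappa/s+(1/\nu-1/(2s))_+$, with a logarithmic correction at $\nu=2s$. No estimator that uses only the responses observed in $U$ attains them.

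*Key words and phrases.* Stationarity, local average, locality, spectral zero, heavy-tailed design, optimal rate of convergence.

**1. Statement of results.** Consider the stationary time series

$$Y_t=\theta(\mathbf X_t)+\varepsilon_t,\qquad t=0,\pm1,\dots,$$

in which $(\mathbf X_t,Y_t)$ is observed for $1\le t\le n$. The $\mathbf X_t$ are iid and $\mathbb R^d$-valued. The errors form a centered stationary Gaussian sequence that is independent of the design and has positive variance. Their spectral density $\varphi$ is normalized by $E\varepsilon_0\varepsilon_t=(2\pi)^{-1}\int_{-\pi}^{\pi}e^{it\lambda}\varphi(\lambda)\,d\lambda$. Thus $\theta$ is both the conditional mean and the conditional median function.

EXAMPLE 1 (Differenced measurements). A stock changes by $\theta(\mathbf X_t)$ in period $t$, and its level is read with iid normal errors $\eta_t$. The recorded changes have errors $\varepsilon_t=\eta_t-\eta_{t-1}$, and $\varphi$ has a zero of order 2 at the origin.

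EXAMPLE 2 (ARMA errors). Let the errors be a Gaussian ARMA sequence. A moving average root of multiplicity $k$ on the unit circle produces a zero of $\varphi$ of order $2k$. Such roots arise from seasonal differencing.

Truong and Stone (1992) estimated $\theta$ inside an open set $U$. Their smoothness and density conditions refer only to $U$, and their estimators use only observations that fall in $U$. With independent errors, nothing outside $U$ can affect the optimal rate. In this paper we determine when and how it does so with dependent errors.

Fix a nonempty bounded open set $U\subset\mathbb R^d$ and a constant $M_0>0$. For $0\le s\le1$, let $\Theta(s)$ consist of the Borel functions such that

$$|\theta(\mathbf x)-\theta(\mathbf x')|\le M_0\|\mathbf x-\mathbf x'\|\ \text{ on }U,\qquad |\theta(\mathbf x)-\theta(\mathbf x')|\le M_0\|\mathbf x-\mathbf x'\|^s\ \text{ on }\mathbb R^d.$$

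When $s=0$, the second inequality only bounds the oscillation of $\theta$.

CONDITION 1. The variable $\mathbf X_0$ has a density $f$, and $M_1^{-1}\le f\le M_1$ on $U$.

CONDITION 2. (i) For some $\nu>0$, $P(\|\mathbf X_0\|>t)\le M_2t^{-\nu}$ for all $t>0$.

(ii) If $\nu>2s$, then $f$ is bounded away from zero and infinity on some cube disjoint from $U$. If $\nu\le2s$, then $\|\mathbf x\|^{d+\nu}f(\mathbf x)$ is bounded away from zero and infinity outside some ball.

A density of exact order $\|\mathbf x\|^{-d-\nu}$ at infinity satisfies both parts for every $s$. A normal density satisfies them with any $\nu>2s$.

CONDITION 3. (i) There is a nonzero polynomial $\Pi$ such that $|\Pi(e^{i\lambda})|^2/\varphi(\lambda)$ is integrable.

(ii) The $\alpha$-mixing coefficients of the errors decrease geometrically.

Part (i) is the classical condition that some finite gap in the error sequence cannot be interpolated perfectly [Rozanov (1967)]. It holds for every $\alpha$-mixing Gaussian sequence, by the representation of Helson and Sarason (1967) and Sarason (1972).

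Under (ii) the covariances decrease geometrically, so $\varphi$ is analytic and has finitely many zeros, each of even order. Let $2\kappa$ be the largest order, with $\kappa=0$ if there are no zeros. There is then a real polynomial $\Pi$, with roots on the unit circle of multiplicity at most $\kappa$, such that $\varphi(\lambda)/|\Pi(e^{i\lambda})|^2$ is bounded away from zero and infinity. Conditions 1 and 3(ii) imply all the hypotheses of Truong and Stone's theorems on local medians.

Write $a_n\lesssim b_n$ if $a_n\le cb_n$ for large $n$, with $c$ free of $n$ and $\theta$. Write $a_n\sim b_n$ if also $b_n\lesssim a_n$. Fix $\mathbf x\in U$ and a compact set $C\subset U$ with nonempty interior. We consider three losses $\operatorname{loss}(\hat\theta,\theta)$:

- the pointwise loss $|\hat\theta(\mathbf x)-\theta(\mathbf x)|$;
- the $L_q(C)$ norm of $\hat\theta-\theta$, for $1\le q<\infty$;
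- the supremum of $|\hat\theta-\theta|$ over $C$.

Following Stone (1980, 1982), call $b_n$ a *lower rate* on $\Theta$ if

$$\lim_{c\to0}\liminf_n\inf_{\hat\theta}\sup_{\theta\in\Theta}P\big(\operatorname{loss}(\hat\theta,\theta)>cb_n\big)=1.$$

Call it *achievable* if some estimators have loss $O_P(b_n)$ uniformly over $\Theta$, and *optimal* if it is both. The laws of the design and the errors are fixed, and in lower bounds they are known to the estimator. An estimator is *local* if it depends only on $\mathbf X_1,\dots,\mathbf X_n$ and the pairs $(i,Y_i)$ with $\mathbf X_i\in U$.

Set $r=1/(2+d)$ and

$$b(N)=\begin{cases}N^{-r}&\text{for the pointwise and }L_q\text{ losses},\\ (N^{-1}\log n)^r&\text{for the }L_\infty\text{ loss}.\end{cases}$$

Thus $b(n)$ is the classical rate. The first result says that it cannot be improved under local assumptions, or by local estimators.

THEOREM 1. *Suppose that Conditions 1 and 3(i) hold and that $P(\mathbf X_0\notin U)>0$. For each of the three losses, $b(n)$ is a lower rate on $\Theta(0)$. It is a lower rate on every $\Theta(s)$ if only local estimators are allowed. If $\varphi$ is bounded, it is achieved on every $\Theta(s)$ by a local estimator.*

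Now let $s>0$ and $\kappa\ge1$. Set $\gamma=\kappa/s+(1/\nu-1/(2s))_+$ and

$$H(L)=\begin{cases}L^{d\gamma},&\nu\ne2s,\\ L^{d\gamma}(\log L)^{1+d/(2s)},&\nu=2s.\end{cases}$$

Choose integers $L_n$ with $L_nH(L_n)\sim n$, and set

$$N_n=nL_n^{2\kappa-1}.$$

For $\nu\ne2s$ this gives $N_n\sim n^{1+(2\kappa-1)/(1+d\gamma)}$.

THEOREM 2. *Suppose that $0<s\le1$, that Conditions 1, 2(i) and 3(ii) hold and that $\kappa\ge1$. For each of the three losses, $b(N_n)+n^{-1/2}$ is achievable on $\Theta(s)$.*

THEOREM 3. *Suppose that the hypotheses of Theorem 2 and Condition 2(ii) hold. For each of the three losses, $b(N_n)$ is a lower rate on $\Theta(s)$, and so is $n^{-1/2}$ if $\varphi(0)>0$. Consequently, $b(N_n)$ is the optimal rate if $d\ge2$ or $\kappa=1$, and $b(N_n)+n^{-1/2}$ is the optimal rate whenever $\varphi(0)>0$.*

In Example 1 with $d=1$, the optimal pointwise rates are as follows. The assumptions on $U$ are the same in all four rows.

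| Assumption on $\theta$ outside $U$ | Design | Optimal rate |
|---|---|---|
| bounded oscillation | normal | $n^{-1/3}$ |
| Hölder of order $1/2$ | normal | $n^{-4/9}$ |
| Lipschitz | Cauchy | $n^{-7/15}$ |
| Lipschitz | normal | $n^{-1/2}$ |

The mechanism is simple. A filter of length $L$ tuned to a zero of $\varphi$ reduces the errors to size $L^{-\kappa}$. It also mixes in the values of $\theta$ at all $L$ design points, wherever they fall. Fitting these values to the same accuracy takes about $H(L)$ parameters, and there are only $n/L$ filtered observations. Section 2 turns this into an estimator, and Section 3 shows that no other method does better.

The classical rates are due to Stone (1980, 1982). Truong and Stone (1992) obtained them under $\alpha$-mixing, and Masry (1996) and Hansen (2008), among others, extended the upper bounds. Optimality in that setting rests on the fact that iid sequences are mixing. This says nothing about any particular dependent error sequence, whereas Theorem 1 applies to each one.

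For random designs with long-memory errors, Efromovich (1999), Yang (2001) and Kulik and Raimondo (2009) found that dependence enters the minimax rate through the estimation of an overall level. The usual lower bound calculation gives the iid rate when the inverse error covariance matrix has trace $O(n)$, which fails when $\kappa\ge1$. For equispaced designs the rate is governed by $\varphi$ near frequency zero, and local smoothers attain it [Hall and Hart (1990), Feng and Beran (2013)].

The closest work on locality is that of Welsh, Lin and Carroll (2002) and Wang (2003) for clustered data, and of Xiao, Linton, Carroll and Mammen (2003) on prewhitening. There, observations far from the point improve the asymptotic variance but not the rate. The moment threshold $2s$ appears in Kohler, Krzyżak and Walk (2006) for a global loss with iid data. To our knowledge, it has not been shown before that distant smoothness or design tails determine a pointwise rate in this model.

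REMARK 1. Under Condition 1, if $1/\varphi$ is integrable, then $b(n)$ is a lower rate on every $\Theta(s)$; see the proof of Theorem 1. Hence, under Conditions 1, 2(i) and 3(ii), smoothness outside $U$ can improve the classical rate if and only if $\varphi$ has a zero.

REMARK 2. The estimator in Theorem 2 uses $s$, $\nu$, $\kappa$ and the location of one zero of order $2\kappa$. Its pointwise and $L_2$ bounds use only the second moments of the errors, not their normality. Theorems 2 and 3 leave a gap only when $d=1$, $\kappa\ge2$, $\varphi(0)=0$ and $b(N_n)=o(n^{-1/2})$. Dependent designs are not treated.

**2. Achievable rates.** Below, $|\cdot|$ is the Euclidean norm of a vector, $\|\cdot\|$ is the operator norm of a matrix and $\Sigma$ is the covariance matrix of $(\varepsilon_1,\dots,\varepsilon_n)$. In the setting of Theorem 2, write $L=L_n$, $N=N_n$, $D=\lfloor n/L\rfloor$ and $\tau=L^{-\kappa}$. Both $L$ and $D$ exceed a positive power of $n$, and

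$$D\sim H(L)\gtrsim\tau^{-d},\qquad N\sim D\tau^{-2},\qquad D^{-1/d}\lesssim N^{-r}\lesssim\tau. \tag{2.1}$$

We begin with a comparison for random matrices. A similar use of universality is made for sparse embeddings by Chenakkod, Dereziński, Dong and Rudelson (2024).

LEMMA 1. *Let $y_i\in\mathbb R^k$ be nonrandom and let $Z_i\in\mathbb R^l$ be independent and centered with common covariance $\Gamma$, where $i\le n$ and $k+l\le n^2$. Set $S=\sum_iy_iy_i'$. Suppose that, for some $c>0$,*

$$\|S\|\operatorname{tr}\Gamma+\|\Gamma\|\operatorname{tr}S\lesssim1,\qquad \|S\|\,\|\Gamma\|\lesssim n^{-c},\qquad |y_i|\,|Z_i|\lesssim n^{-c}.$$

*Let $G$ be a $k\times l$ matrix of independent standard normal variables. Then the largest and smallest of the $\min(k,l)$ singular values of $\sum_iy_iZ_i'$ differ by $o_P(1)$ from those of $S^{1/2}G\Gamma^{1/2}$, uniformly under these bounds.*

PROOF. We use the following theorem of Brailovskaya and van Handel [(2024), Section 2.2.1]. Let $B=B_0+\sum_i B_i$ be a self-adjoint matrix of order $k_0$, with $B_0$ nonrandom and the $B_i$ independent, centered and of norm at most $R$. Set

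$$\sigma^2=\|E(B-B_0)^2\|,\qquad \sigma_*^2=\sup_{|u|=|v|=1}E|u^*(B-B_0)v|^2.$$

Let $\tilde B$ be Gaussian with the same mean and covariances as $B$. With probability at least $1-k_0e^{-t}$, the Hausdorff distance between the spectra of $B$ and $\tilde B$ is at most a universal constant times $\sigma_*t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt$.

Put $F=\sum_i y_iZ_i'$. After transposing if necessary, assume that $k\ge l$. Apply the theorem with $t=3\log n$ to

$$B=\begin{pmatrix}I&F\\F'&0\end{pmatrix}.$$

The three hypotheses bound $\sigma$, $\sigma_*$ and $R$ in turn, so the distance is $o_P(1)$. The eigenvalues of $B$ below 1 are the numbers $(1-\sqrt{1+4x^2})/2\le0$, where $x$ runs through the $l$ singular values of $F$. The same holds for $\tilde B$, and the conclusion follows. □

We also use the standard bounds [Gordon (1985), Davidson and Szarek (2001)]

$$s_{\min}(G)\ge|\sqrt k-\sqrt l|-t,\qquad \|S^{1/2}G\|\le\sqrt{\operatorname{tr}S}+\|S\|^{1/2}(\sqrt l+t), \tag{2.2}$$

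each of which holds with probability at least $1-e^{-t^2/2}$.

Divide the first $DL$ times into $D$ consecutive blocks of length $L$.

LEMMA 2. *There is a unit vector $w\in\mathbb R^L$ with $\max_t w_t^2\lesssim1/L$ and the following property. If $w^{(j)}\in\mathbb R^n$ is the copy of $w$ placed on block $j$, then $a'\Sigma a\lesssim\tau^2|a|^2$ for every $a$ in the span of the $w^{(j)}$.*

PROOF. Let $\lambda_0\in[0,\pi]$ be a zero of order $2\kappa$. Let $w_t$ be proportional to $\chi(t/L)\cos(\lambda_0t)$, where $\chi\neq0$ is smooth with compact support in $(0,1)$. The normalizing factor is of order $L^{-1/2}$.

Let $\Pi_0(z)$ be the product of $(1-\zeta z)^\kappa$ over the distinct elements $\zeta$ of $\{e^{i\lambda_0},e^{-i\lambda_0}\}$. Then $\varphi\lesssim|\Pi_0(e^{i\lambda})|^2$, so $a'\Sigma a\lesssim|\Pi_0*a|^2$, where $*$ is convolution with the coefficients.

Convolution with $(1-\zeta z)^\kappa$ takes $\chi(t/L)\zeta^t$ to $\zeta^t$ times a $\kappa$th difference of $\chi(t/L)$, which is $O(L^{-\kappa})$. Hence $|\Pi_0*w^{(j)}|\lesssim\tau$. For large $n$ these vectors have disjoint supports. □

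Take a grid of side $h\sim D^{-1/d}$, and call its cubes that lie in $U$ *inner cells*. Choose the constant in $h$ so that their number $m$ satisfies $m\le D/8$; then $m\sim D$. Let $K$ be the least positive integer with $M_22^{-K\nu}\le1/(8L)$, and call a point *remote* if its norm exceeds $2^K$.

LEMMA 3. *The points that are neither remote nor in an inner cell can be partitioned into at most $D/8-1$ outer cells with the following property. Let $\beta(\mathbf x)$ be the $s$th power of the diameter of the outer cell containing $\mathbf x$, and zero if there is none. Then $E\beta(\mathbf X_0)^2\le c_1\tau^2$ for a constant $c_1$.*

PROOF. Shell 0 is the unit ball, and shell $k$ is $\{2^{k-1}<\|\mathbf x\|\le2^k\}$ for $1\le k\le K$. Set

$$u_k=2^{k(2s-\nu)},\qquad S=\sum_{k=0}^Ku_k^{d/(2s+d)}.$$

Since $2^{K\nu}\sim L$, summing this series in the cases $\nu>2s$, $\nu=2s$ and $\nu<2s$ gives

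$$S^{1+d/(2s)}\tau^{-d/s}\sim H(L)\sim D.$$

Let $\eta=A(S/D)^{1/d}$ and $\eta_k=\eta u_k^{-1/(2s+d)}$. Cut shell $k$ by a grid of side $2^k\eta_k$, and delete the inner cells. The number of pieces is at most a constant times

$$\sum_k(\eta_k^{-d}+1)=A^{-d}D+K+1,$$

which is small enough for a large constant $A$. Finally,

$$E\beta(\mathbf X_0)^2\lesssim\sum_k u_k\eta_k^{2s}=\eta^{2s}S\sim\tau^2.\qquad\square$$

We can now define the estimator. Let $\mathcal I$ be the set of times $i\le n$ at which $\mathbf X_i$ is in an inner cell. Fix $c_0>0$ such that $P(1\in\mathcal I)\ge2c_0$ for large $n$. Call block $j$ *good* if

- it contains no remote point;
- the sum of $\beta(\mathbf X_i)^2$ over the block is at most $8c_1L\tau^2$;
- $\sum_{i\in\mathcal I}(w^{(j)}_i)^2\ge c_0$.

Consider the span of the $w^{(j)}$ over the good blocks. Let $\mathcal S$ be its subspace orthogonal to the indicator vector $\mathbf 1_{\mathcal I}$ and to the vectors $(1\{\mathbf X_i\in Q\})_{i\le n}$ for all outer cells $Q$. Let $T$ be the orthogonal projection onto $\mathcal S$, and let $\Phi$ be the $n\times m$ matrix of indicators of the inner cells.

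Choose $\hat\mu\in\mathbb R^m$ to minimize $|T(Y-\Phi\mu)|$. Adding a constant to every coordinate of $\mu$ does not change this criterion, so we may require that the residuals $Y-\Phi\hat\mu$ sum to zero over $\mathcal I$. Put $\delta=b(N)$. Define $\hat\theta(\mathbf x)$ as the average of $\hat\mu$ over the inner cells whose centers are within $\delta$ of the center of the cell containing $\mathbf x$.

PROOF OF THEOREM 2. By Markov's inequality, each of the first two requirements on a block fails with probability at most $1/8$. By Chebyshev's inequality, the third fails with probability $O(1/L)$. The blocks are independent. Hence, with probability tending to 1, at least $D/2$ blocks are good and $\#\mathcal I\ge c_0n$. In that case $k=\dim\mathcal S\ge3D/8\ge3m$.

Condition on $\mathcal I$ and on the $\mathbf X_i$ with $i\notin\mathcal I$; this determines $T$. The rows $\Phi_i$, $i\in\mathcal I$, are then iid, with a mean $p$ whose coordinates are of order $1/m$. The vectors $Z_i=\Phi_i-p$ lie in $\mathbf 1^\perp$, and their covariance has all eigenvalues of order $1/m$ on that space. Since $T\mathbf 1_{\mathcal I}=0$,

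$$T\Phi=\sum_{i\in\mathcal I}y_iZ_i',$$

where $y_i\in\mathcal S$ is the $i$th column of $T$. Now $|y_i|^2\le\max_t w_t^2\lesssim1/L$. By the third requirement on good blocks, $c_0I\preceq\sum_{i\in\mathcal I}y_iy_i'\preceq I$ on $\mathcal S$. Lemma 1 and (2.2) therefore show that, with probability tending to 1,

$$|T\Phi\mu|\gtrsim|\mu|\qquad\text{for all }\mu\perp\mathbf 1. \tag{2.3}$$

Let $\hat p$ be the vector of relative frequencies of the inner cells among the times in $\mathcal I$. Its conditional second moment satisfies $E|\hat p|^2\lesssim1/D$. So $|\hat p|^2\le1/(D\delta^d)$ with probability tending to 1.

Next condition instead on the cell membership of every $\mathbf X_i$, and assume that all the preceding events occur. Let $\bar\mu$ be the vector of conditional means of $\theta(\mathbf X_0)$ in the inner cells. For nonremote $\mathbf X_i$, let $u_i$ be $\theta(\mathbf X_i)$ minus the conditional mean in its cell; otherwise put $u_i=0$. The $u_i$ are independent, centered and independent of the errors. Moreover, $|u_i|\lesssim h\lesssim\tau$ for $i\in\mathcal I$, and $|u_i|\le M_0\beta(\mathbf X_i)$ otherwise. By construction,

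$$TY=T\Phi\bar\mu+T(u+\varepsilon).$$

Let $\ell\perp\mathbf 1$. By (2.3), $\ell'(\hat\mu-\bar\mu)=a'(u+\varepsilon)$ for some $a\in\mathcal S$ with $|a|\lesssim|\ell|$. Expand $a$ in the orthonormal vectors $w^{(j)}$ of the good blocks. Hoeffding's lemma and the second requirement show that $a'u$ is sub-Gaussian with variance factor $O(\tau^2|a|^2)$. By Lemma 2, the same holds for $a'\varepsilon$.

Write $\hat\theta(\mathbf x)=\ell_{\mathbf x}'\hat\mu$. For large $n$, all the grid cubes within the averaging distance of $C$, or of the fixed point, are inner cells. Thus $|\ell_{\mathbf x}|^2\lesssim(h/\delta)^d\sim1/(D\delta^d)$. The normalization of $\hat\mu$ gives

$$\hat\theta(\mathbf x)-\theta(\mathbf x)=[\ell_{\mathbf x}'\bar\mu-\theta(\mathbf x)]+(\ell_{\mathbf x}-\hat p)'(\hat\mu-\bar\mu)+\frac1{\#\mathcal I}\sum_{i\in\mathcal I}(u_i+\varepsilon_i).$$

The first term is $O(\delta+h)=O(\delta)$ by (2.1). The third does not depend on $\mathbf x$, and it is $O_P(n^{-1/2})$ because $\varphi$ is bounded.

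The second term is sub-Gaussian with variance factor of order at most $\tau^2/(D\delta^d)\sim1/(N\delta^d)$, and it takes at most $m\le n$ values as $\mathbf x$ varies. It is therefore $O_P((N\delta^d)^{-1/2})$ pointwise and, by integrating its $q$th moment, in $L_q$. A union bound shows that it is $O_P((\log n/(N\delta^d))^{1/2})$ in $L_\infty$. Each of these bounds equals $O_P(\delta)$ for the corresponding choice $\delta=b(N)$. All constants are uniform over $\Theta(s)$. □

**3. Lower rates.** The idea is to hide a perturbation of $\theta$ inside $U$ behind a change of $\theta$ outside $U$. The two changes are chosen so that their combined effect on the observations is small in the metric of $\Sigma^{-1}$.

LEMMA 4. *Let $u$ be a finitely supported real sequence, and let $u_{[n]}$ be its restriction to $\{1,\dots,n\}$. Then*

$$u_{[n]}'\Sigma^{-1}u_{[n]}\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|\sum_tu_te^{it\lambda}|^2}{\varphi(\lambda)}\,d\lambda.$$

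PROOF. For $a\in\mathbb R^n$, Parseval's identity and the Cauchy–Schwarz inequality bound $(a'u_{[n]})^2$ by $a'\Sigma a$ times the right side. Take $a=\Sigma^{-1}u_{[n]}$. □

An *$s$-cone* of radius $\sigma$ is a function $\sigma^{s-1}(\sigma-\|\mathbf x-\mathbf y\|)_+$. It has height $\sigma^s$ and Hölder constant at most 1 for the exponent $s$. A combination of $s$-cones on disjoint open balls, with coefficients in $[-M_0/2,M_0/2]$, therefore has Hölder constant at most $M_0$. A 1-cone of radius at most 1 is an $s$-cone times a factor at most 1.

Let $Q$ be a cube of side $\sigma$ on which $f$ varies by a bounded factor. Take two $s$-cones of radius $\sigma/8$ on disjoint balls in $Q$, the first centered at the center of $Q$. The *$s$-dipole* on $Q$ is their weighted difference $g$, with positive weights chosen so that $Eg(\mathbf X_0)=0$ and the larger weight is 1. The smaller weight is bounded away from zero.

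Call functions $\psi_1,\dots,\psi_m$ *admissible* if they vanish on $U$ and $g+\sum_j\xi_j\psi_j\in\Theta(s)$ whenever the following hold: $\max_j|\xi_j|\le1$, and $g$ is a combination of 1-dipoles on disjoint small cubes in $U$ with coefficients in $[0,M_0/2]$. Let $\Psi$ be the $n\times m$ matrix $(\psi_j(\mathbf X_i))$.

Let $\mathcal G$ be the $\sigma$-field that records which of $\mathbf X_1,\dots,\mathbf X_n$ lie in $U$ and the values of the others. It may also include auxiliary randomization independent of the model.

LEMMA 5. *Suppose that Condition 1 holds and that $N\gtrsim n$. Suppose that for each $n$ there are admissible functions, an event $\Omega\in\mathcal G$ with $P(\Omega)\to1$ and a $\mathcal G$-measurable $m\times n$ matrix $R$ with the following properties. On $\Omega$, for some $c>0$,*

$$\sum_{j,i}R_{ji}^2\lesssim N,\qquad \max_j\sum_iR_{ji}^2\lesssim n^{-c}N,\qquad \max_{j,i}R_{ji}^2\lesssim n^{-c}N^{2r}. \tag{3.1}$$

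*In addition,*

$$E\big[1_\Omega\operatorname{tr}\{(I-\Psi R)'\Sigma^{-1}(I-\Psi R)\}\big]\lesssim N. \tag{3.2}$$

*Then $b(N)$ is a lower rate on $\Theta(s)$ for each of the three losses.*

PROOF. Let the $\xi_j$ be iid with density $\omega(x)$ proportional to $(1-x^2)^3$ on $[-1,1]$. Let $P_g$ be the law of the data when $\theta=g+\sum_j\xi_j\psi_j$. Note that $\theta=g$ on $U$.

Put $\delta=b(N)$. Let $g$ be $a$ times the 1-dipole on a cube of side $\delta$ in $U$, where $0<a\le\min(1,M_0/2)$, and set $\Delta=a^2N\delta^{2+d}$. We claim that, for every function $g_0$, every event $F$ determined by the data and every $t\ge1$,

$$P_{g_0+g}(F)\le e^tP_{g_0}(F)+c_2(\sqrt\Delta+\Delta)/t+o(1), \tag{3.3}$$

where the constant $c_2$ and the $o(1)$ term are uniform.

Write $\mathbf g=(g(\mathbf X_i))_{i\le n}$, $v=R\mathbf g$ and $\rho=\mathbf g-\Psi v$. Given $\mathcal G$, the coordinates of $\mathbf g$ are independent and centered. They are bounded by $\delta$ and have variance $O(a^2\delta^{2+d})$. Hence (3.1) and (3.2) give

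$$E[1_\Omega(|v|^2+\rho'\Sigma^{-1}\rho)]\lesssim\Delta. \tag{3.4}$$

The formula for the fourth moment of a sum of independent variables gives

$$E\Big[1_\Omega\sum_jv_j^4\Big]\lesssim N\delta^{2+d}\big(N\delta^{2+d}+N^{2r}\delta^2\big)n^{-c}\lesssim n^{-c}\log^2n. \tag{3.5}$$

Now condition on the design and the auxiliary randomization. We have

$$\mathbf g+\Psi\xi+\varepsilon=\Psi(\xi+v)+(\varepsilon+\rho).$$

Thus $Y$ is the same function of $(\xi+v,\varepsilon+\rho)$ under $P_{g_0+g}$ as it is of $(\xi,\varepsilon)$ under $P_{g_0}$. The conditional probability of $F$ under $P_{g_0+g}$ is therefore at most $e^t$ times that under $P_{g_0}$, plus the conditional probability that $\Lambda>t$. Here

$$\Lambda=\sum_j\log\frac{\omega(\xi_j)}{\omega(\xi_j+v_j)}+\rho'\Sigma^{-1}\varepsilon+\tfrac12\rho'\Sigma^{-1}\rho.$$

Except with probability $O(\sum_jv_j^4)$, we have $1-|\xi_j|>2|v_j|$ for every $j$. In that case the $j$th summand equals

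$$-v_j(\log\omega)'(\xi_j)+O\big(v_j^2(1-|\xi_j|)^{-2}\big).$$

The variable $(\log\omega)'(\xi_j)$ has mean zero and finite variance, and $E(1-|\xi_j|)^{-2}<\infty$. With $V=|v|^2+\rho'\Sigma^{-1}\rho$, Markov's inequality thus bounds the conditional probability that $\Lambda>t$ by a constant times

$$\sum_jv_j^4+(\sqrt V+V)/t.$$

Averaging over $\Omega$ and using (3.4) and (3.5) proves (3.3).

The rest follows the usual reductions to testing [see Tsybakov (2009)].

For the pointwise loss, $N\delta^{2+d}=1$. Let $g$ be $a$ times the dipole centered at $\mathbf x$, fix an integer $K$ and set $g_k=kg/K$ for $1\le k\le K$. The events

$$F_k=\{|\hat\theta(\mathbf x)-g_k(\mathbf x)|<g(\mathbf x)/(2K)\}$$

are disjoint. By (3.3) with $t=1$ and $g_0=0$,

$$K^{-1}\sum_kP_{g_k}(F_k)\le e/K+2c_2a+o(1). \tag{3.6}$$

The right side can be made arbitrarily small by the choice of $K$ and $a$. Since $g(\mathbf x)\sim a\delta$, this proves the pointwise assertion.

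For the $L_q$ loss it suffices to take $q=1$. Place $M\sim\delta^{-d}$ disjoint cubes of side $\delta$ in $C$. Multiply their dipoles by independent coefficients that are uniform on $\{a/K,2a/K,\dots,a\}$, and take the sum. Call a cube a success if the $L_1$ error on it is less than $a/(2K)$ times the $L_1$ norm of its dipole.

Condition on the coefficients of the other cubes and absorb their dipoles into $g_0$. The argument for (3.6) then bounds the probability of success by the right side of (3.6). By Markov's inequality, at least half of the cubes fail, except with twice that probability. The $L_1$ loss is then at least a constant times $M\delta^{d+1}a/K\sim a\delta/K$.

For the $L_\infty$ loss, $N\delta^{2+d}=\log n$. Let $g_1,\dots,g_M$ be $a$ times the dipoles on $M\sim\delta^{-d}$ disjoint cubes in $C$. For a small constant $c_3$, the events $F_j=\{\sup_C|\hat\theta-g_j|<c_3a\delta\}$ are disjoint. Take $t=\frac12\log M\gtrsim\log n$ in (3.3). This gives

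$$M^{-1}\sum_jP_{g_j}(F_j)\le M^{-1/2}+O(a^2)+o(1).$$

Let $n\to\infty$ and then $a\to0$. □

The next result shows how a sparse random set of times can absorb a unit impulse.

LEMMA 6. *Let $\Pi$ be a real polynomial whose roots lie on the unit circle and have multiplicities at most $\kappa\ge1$. Let $J$ contain each positive integer independently with probability $p>0$. For each $i\ge1$ there are an integer $\ell_i$, real numbers $v_{it}$ and a real polynomial $q_i$ of degree less than $\ell_i$, all determined by $J$, such that $v_{it}=0$ unless $t\in J\cap[i,i+\ell_i)$ and*

$$1-\sum_tv_{it}z^{t-i}=\Pi(z)q_i(z).$$

*For a constant $c$ depending only on $\Pi$ and $\kappa$, we have $\sum_t|v_{it}|\le c$, the coefficients of $q_i$ are bounded by $c\ell_i^{\kappa-1}$, and $P(\ell_i>x/p)\le ce^{-x/c}$ for all $x>0$.*

PROOF. The result is trivial for constant $\Pi$. Otherwise, shift time so that $i=0$. Let $B_\ell(t)$ be the vector with coordinates $(t/\ell)^j\zeta^t$, where $\zeta$ runs through the roots of $\Pi$ and $j\ge0$ is less than the multiplicity of $\zeta$.

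As $\ell\to\infty$, the matrix $\ell^{-1}\sum_{0\le t<\ell}B_\ell(t)B_\ell(t)^*$ converges to a block diagonal matrix whose blocks are Hilbert matrices. The limit is positive definite. Set

$$G_\ell=\sum_{t\in J\cap[0,\ell)}B_\ell(t)B_\ell(t)^*.$$

Apply Bernstein's inequality to each entry. There are constants $\ell_*$ and $c_4>0$ such that, for $\ell\ge\ell_*$, the inequalities

$$G_\ell\succeq c_4p\ell I,\qquad \#(J\cap[0,\ell))\le2p\ell$$

both hold except with probability exponentially small in $p\ell$. Let $\ell$ be the first integer at least $\ell_*$ for which they hold. It has the required tail bound.

For $t\in J\cap[0,\ell)$, put $v_t=\operatorname{Re}\{B_\ell(t)^*G_\ell^{-1}B_\ell(0)\}$. Then $|v_t|\lesssim1/(p\ell)$, so $\sum_t|v_t|\lesssim1$. Also $\sum_tv_tB_\ell(t)=B_\ell(0)$; taking real parts preserves this equation because the roots are closed under conjugation.

The equation says that $1-\sum_tv_tz^t$ vanishes at each root of $\Pi$ to at least its multiplicity. Hence it is divisible by $\Pi$. By partial fractions, the $t$th Taylor coefficient of $1/\Pi$ is $O((1+t)^{\kappa-1})$. This bounds the coefficients of the quotient. □

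We shall use Lemma 6 in the following way. Suppose that $J$ is $\mathcal G$-measurable. Suppose that, on an event in $\mathcal G$ with probability tending to 1, each $t\in J\cap[1,n]$ has a column $j(t)$ of $\Psi$ whose only nonzero entry is in row $t$ and is at least $A>0$. Let $\Omega$ be the part of this event on which $\max_{i\le n}\ell_i\le p^{-1}\log^2n$. Then $P(\Omega)\to1$.

Set $R_{j(t),i}=v_{it}/\Psi_{t,j(t)}$, and let the other rows of $R$ vanish. On $\Omega$,

$$\sum_{j,i}R_{ji}^2\lesssim\frac n{A^2},\qquad \max_j\sum_iR_{ji}^2\lesssim\frac{\log^2n}{pA^2},\qquad \max_{j,i}R_{ji}^2\lesssim\frac1{A^2}. \tag{3.7}$$

The $i$th column of $I-\Psi R$ is the restriction to $\{1,\dots,n\}$ of the coefficient sequence of $z^i\Pi(z)q_i(z)$. By Lemma 4,

$$\operatorname{tr}\{(I-\Psi R)'\Sigma^{-1}(I-\Psi R)\}\le\sum_{i\le n}\frac1{2\pi}\int_{-\pi}^{\pi}|q_i(e^{i\lambda})|^2\frac{|\Pi(e^{i\lambda})|^2}{\varphi(\lambda)}\,d\lambda. \tag{3.8}$$

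PROOF OF THEOREM 1. In Condition 3(i) we may take $\Pi$ real with all its roots on the unit circle. Indeed, multiply it by the polynomial with conjugate coefficients, and then remove the factors that do not vanish on the circle.

Partition the complement of $U$ into finitely many Borel sets of probability at most $n^{-3}$. Let the $\psi_j$ be $M_0/4$ times their indicators. These are admissible for $s=0$. With probability at least $1-n^{-1}$, none of the sets contains two design points.

Let $J\cap[1,n]$ be the set of times at which $\mathbf X_t\notin U$, and extend $J$ beyond $n$ by independent trials. Here $p=P(\mathbf X_0\notin U)$ and $A=M_0/4$ are constants, so (3.7) gives (3.1) with $N=n$. Each integral in (3.8) is at most a constant times a fixed power of $\ell_i$, and so has bounded expectation. Thus (3.2) holds, and Lemma 5 proves the first assertion.

The loss of a local estimator has the same law under $g+\sum_j\xi_j\psi_j$ as under $g$. The functions $g$ used in Lemma 5 belong to every $\Theta(s)$. This proves the second assertion.

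For the third, put $\delta=b(n)$ and average the responses over the cubes of a grid of side $\delta$. By Bernstein's inequality, with probability tending to 1, every such cube in $U$ contains at least a constant times $n\delta^d$ design points. Given the design, each average has bias $O(\delta)$ and a normal error with variance $O(1/(n\delta^d))$. The last paragraph of the proof of Theorem 2 now applies.

Finally, if $1/\varphi$ is integrable, then $\operatorname{tr}\Sigma^{-1}\lesssim n$ by Lemma 4. Lemma 5 then applies with $R=0$, as claimed in Remark 1. □

PROOF OF THEOREM 3. We use the notation in (2.1) and the polynomial $\Pi$ with $\varphi\sim|\Pi|^2$. We verify the hypotheses of Lemma 5 in two cases.

*Case 1: $\nu<2s$.* Let $V=[L^{1/\nu},2L^{1/\nu}]^d$, so that $P(\mathbf X_0\in V)\sim1/L$. Divide $V$ into $m\sim D$ equal cubes. Each has probability of order $1/n$ and side of order

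$$L^{1/\nu}D^{-1/d}\sim L^{(1-2\kappa)/(2s)}.$$

Let $\psi_j$ be $M_0/2$ times the $s$-cone inscribed in the $j$th cube. These functions are admissible. Let $A$ be half their height, so that $A^2\sim L^{1-2\kappa}=L\tau^2$.

Call $t\le n$ *free* if $\psi_j(\mathbf X_t)\ge A$ for some $j$ and no other design point lies in the $j$th cube. The expected number of free times is of order $D$. Replacing one design point changes this number by at most 2, and does not change it unless the old or the new point is in $V$. By the Efron–Stein inequality, its variance is $O(D)$. So there is a $p\sim1/L$ such that at least $2np$ times are free with probability tending to 1.

By exchangeability, the set of free times is uniformly distributed given its size. Draw an independent binomial $(n,p)$ variable $B$. Choose $B$ times uniformly from the free times if there are enough, and otherwise from $\{1,\dots,n\}$. Extend the resulting set $J$ beyond $n$ by independent trials. Then $J$ has the law required in Lemma 6. With probability tending to 1, all its elements in $[1,n]$ are free.

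The three bounds in (3.7) are now of orders $N$, $N\log^2n/D$ and $1/(L\tau^2)$. The last is $O(N^{2r}/L)$ by (2.1), so (3.1) holds. By Parseval's identity, the $i$th term in (3.8) is $O(\ell_i^{2\kappa-1})$. Its expectation is $O(L^{2\kappa-1})$, which proves (3.2).

*Case 2: $\nu\ge2s$.* Set $T=\tau^2(\Sigma+\tau^2I)^{-1}$, so that $0\preceq T\preceq I$. Lemma 4, applied to the spectral density $\varphi+\tau^2$, gives

$$T_{ii}\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\tau^2}{\varphi+\tau^2}\,d\lambda\lesssim\tau^{1/\kappa}=\frac1L,\qquad \operatorname{tr}T\lesssim D. \tag{3.9}$$

We construct admissible $\psi_1,\dots,\psi_m$ with disjoint supports such that $m\sim D$, $m\ge8\operatorname{tr}T$ and

$$E\psi_j(\mathbf X_0)=0,\qquad E\psi_j(\mathbf X_0)^2\sim\tau^2/m,\qquad \sup|\psi_j|\lesssim\tau L^{1/4}. \tag{3.10}$$

If $\nu>2s$, divide the cube in Condition 2(ii) into $m$ equal cubes. Take $M_0/2$ times their $s$-dipoles. These have height of order $D^{-s/d}\sim\tau$, and (3.10) follows.

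If $\nu=2s$, use the cubes $[2^k,2^{k+1})^d$ with $k_0\le k\le(\log_2L)/(2\nu)$, where $k_0$ is a large constant. Divide each into $m_1\sim D/\log L$ equal cubes, and take $M_0/2$ times their $s$-dipoles. At level $k$ the height is of order

$$2^{ks}m_1^{-s/d}\sim2^{ks}\tau(\log L)^{-1/2},$$

and each small cube has probability of order $2^{-2ks}/m_1$. Again (3.10) follows.

Shrink the $\psi_j$ by factors bounded away from zero so that $E\psi_j(\mathbf X_0)^2=\sigma^2/m$ for all $j$, where $\sigma\sim\tau$. Then $Z=\Psi/\sigma$ has iid centered rows, with covariance $I/m$ and norm $O(L^{1/4})$.

Let $\mathcal E$ be the span of the eigenvectors of $T$ with eigenvalues at least $1/2$. Its dimension is at most $2\operatorname{tr}T\le m/4$, and the projection onto $\mathcal E$ has diagonal entries at most $2T_{ii}\lesssim1/L$. Apply Lemma 1 and (2.2) twice, taking for the $y_i$ first the columns of this projection and then the columns of $T^{1/2}$. With probability tending to 1,

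$$|Z'y|\ge|y|/4\quad\text{for all }y\in\mathcal E,\qquad \|Z'T^{1/2}\|\le2.$$

Let $\Omega$ be this event. For $y\in\mathbb R^n$, write $y=y_1+y_2$ with $y_1\in\mathcal E$ and $y_2\perp\mathcal E$. On $\Omega$,

$$y'(I-T)y\ge|y_2|^2/2,\qquad |Z'T^{1/2}y|\ge|y_1|/(4\sqrt2)-2|y_2|.$$

Hence $I-T+T^{1/2}ZZ'T^{1/2}\succeq cI$ for a constant $c>0$. Multiply on both sides by $(\Sigma+\tau^2I)^{1/2}$ and use $\sigma\sim\tau$. This gives

$$S:=\Sigma+\Psi\Psi'\succeq c'(\Sigma+\tau^2I)$$

for a constant $c'>0$.

Take $R=\Psi'S^{-1}$. Then $I-\Psi R=\Sigma S^{-1}$, and on $\Omega$,

$$R'R+(I-\Psi R)'\Sigma^{-1}(I-\Psi R)=S^{-1}\preceq(c'\tau^2)^{-1}T.$$

By (3.9) and (2.1), the matrix on the right has

- trace $O(N)$;
- norm $O(\tau^{-2})=O(N/D)$;
- diagonal entries $O(1/(L\tau^2))=O(N^{2r}/L)$.

The trace bound gives (3.2) and the first part of (3.1). The norm and diagonal bounds give the second and third parts. Thus $b(N)$ is a lower rate in both cases.

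Suppose next that $\varphi(0)>0$, so that $\Pi(1)\ne0$. Convolve the coefficients of $\Pi$ with the sequence that equals $1/\Pi(1)$ on $[1-\deg\Pi,n]$ and vanishes elsewhere. The result equals 1 on $[1,n]$, so Lemma 4 gives $\mathbf 1'\Sigma^{-1}\mathbf 1\lesssim n$. The constant functions therefore form a normal location model with information $O(n)$. Hence $n^{-1/2}$ is a lower rate for each loss.

Finally, if $d\ge2$, then $N^{-r}\gtrsim D^{-1/d}\ge n^{-1/2}$ by (2.1). If $d=\kappa=1$, then $L^2\lesssim n$, so $N=nL\lesssim n^{3/2}$ and again $N^{-r}\gtrsim n^{-1/2}$. The assertions of optimality now follow from Theorem 2. □
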